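# Model Selection from Multiple Data Records in Arbitrary White Noise: The Best Oracle Constants

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A deterministic signal is observed in $M$ independent records and fitted by one of $q$ nested linear models. The noise is white with known variance, but its distribution is unknown and the samples within a record may be dependent. We compare the mean square error of an estimator with that of an oracle that always picks the best order, allowing an additive term that does not grow with $q$. The infimum of the attainable factors is determined for every $M$. It is infinite for one or two records, 9 for three records, and 1 for four or more. The lower bounds apply to all estimators. The upper bounds come from explicit order selection rules that do not use the noise variance. For every fixed $M\ge2$, the predictive rules of Djurić and Kay, the AIC, and the MDL need an additive term at least proportional to $q$.**

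## I. Introduction

Repeated records of a signal allow a model to be fitted on some data and judged on the rest. Djurić and Kay [1] developed this idea for nested linear models in white Gaussian noise. The data term of their symmetric rule consists only of crosscorrelations between different records. Its expected value does not depend on the noise distribution, which suggests that replication might replace the Gaussian assumption altogether. We determine how far this is possible, and how many records it takes.

We judge a rule by the mean square error of the fitted signal. Unlike the probability of a wrong order, which is studied in [1], this measure remains meaningful when no candidate model is exact. Selection rules are known to compete with the best order when the noise samples are Gaussian [2], or independent with more than two finite moments [3]–[5]. Harrach, Jahn, and Potthast [6] used repeated measurements with an unknown distribution. They proved convergence in probability as the number of measurements grows, and showed that the discrepancy principle can fail in mean square. Lerasle and Oliveira [7] obtained oracle inequalities from medians of block means. These hold with a prescribed probability, and the number of blocks grows with the confidence required.

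Here the number of records is fixed, the number of models is unrestricted, and only the first two moments of the noise are constrained. To our knowledge, the best oracle constants in this setting have not been determined before. They turn out to be $\infty$, $9$, and $1$ for two, three, and at least four records.

The number 9 has a simple origin. Suppose that on some band of components three records read $\mathbf u,\mathbf u,\mathbf 0$. Either $\mathbf u$ is a signal that was cancelled in the third record, or it is noise on which the first two records happen to agree. We construct a noise that produces such agreements on many scales, so that an estimator must discard $\mathbf u$ in most bands. If $\mathbf u$ is a signal, this costs $\|\mathbf u\|^2$. The oracle keeps the average $2\mathbf u/3$ and pays $\|\mathbf u\|^2/9$.

Several ingredients are borrowed. Minimizing the worst of a set of median comparisons is the device of [7], in the tradition of [8]. That a median of three doubles the number of finite moments is shown in [9]. Lower bounds that trade a small risk at one signal against the risk at another are familiar from [10].

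Section II states the problem and the main theorem. Sections III, IV, and V treat two, three, and four or more records. Section VI examines the existing rules, and Section VII concludes.

## II. Problem Formulation

We observe

$$\mathbf y_j=\mathbf s+\mathbf e_j,\qquad j=1,\dots,M,$$

where $\mathbf s\in\mathbb R^N$ is unknown. The models have nested column spaces of dimensions $k=0,1,\dots,q$, where $1\le q\le N$. Their orthogonal projectors are $\mathbf P_k$, with $\mathbf P_0=\mathbf 0$. We use two classes of noise.

- In $\mathcal W(\sigma)$, the vectors $\mathbf e_j$ are independent and identically distributed (i.i.d.), with mean zero and covariance $\sigma^2\mathbf I$.
- In the larger class $\mathcal B(\sigma)$, they are independent, with mean zero and covariances at most $\sigma^2\mathbf I$.

Let $\bar{\mathbf y}$ be the average record. The loss of the least squares fit of order $k$ and the risk of the oracle are

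$$\mathcal L_k=\|\mathbf P_k\bar{\mathbf y}-\mathbf s\|^2,\qquad \Omega=E\min_k\mathcal L_k .$$

An estimator $\hat{\mathbf s}$ *has constants $(K,A)$* on a noise class, where $K,A\ge0$, if

$$E\|\hat{\mathbf s}-\mathbf s\|^2\le K\Omega+A\sigma^2 \tag{1}$$

for every $\mathbf s$ and every noise in the class. The estimator may depend on $\sigma$. An order selection rule $\hat m$ is identified with the estimator $\mathbf P_{\hat m}\bar{\mathbf y}$. Ties are resolved in favor of the smallest order.

Let $K_M$ be the infimum of those $K$ for which there is an $A$ such that, for every $N$, $q$, and set of nested models, some estimator has constants $(K,A)$ on $\mathcal W(\sigma)$.

**Theorem:** $K_1=K_2=\infty$, $\;K_3=9$, and $K_M=1$ for $M\ge4$.

The theorem follows from Propositions 1–5. The upper bounds hold on all of $\mathcal B(\sigma)$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. A subscript shows dependence on a parameter. Put $\mathbf e_0=\mathbf s$ and

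$$B_k=\|\mathbf s-\mathbf P_k\mathbf s\|^2,\qquad V_k=\sum_{j=1}^M\|\mathbf P_k\mathbf e_j\|^2,\qquad c_{ij}(l,k)=\mathbf e_i^T(\mathbf P_k-\mathbf P_l)\mathbf e_j .$$

We also use the observable disagreement between the records,

$$D_k=\frac12\sum_{1\le i<j\le M}\|\mathbf P_k(\mathbf y_i-\mathbf y_j)\|^2 .$$

The upper bounds rest on the fact that, apart from an integrable error, at most one crosscorrelation $c_{ij}$ is large.

**Lemma 1:** Let $2\le M\le4$, and let the noise belong to $\mathcal B(1)$.

(a) There is a random variable $Z\ge1$ with $EZ\le C$ such that, for every $l\le k$, each of the following fails for at most one pair $(i,j)$:

$$|c_{ij}(l,k)|\le 2(B_l+V_k)^{7/8}+Z,\qquad 0\le i<j\le M, \tag{2}$$

$$|c_{ij}(l,k)|\le 2V_k^{7/8}+Z,\qquad 1\le i<j\le M. \tag{3}$$

(b) For $0<\epsilon\le1$ there is a random variable $Y\ge1$ such that

$$|c_{ij}(l,k)|\le\epsilon V_k+Y\qquad\text{for all } l\le k \text{ and } 1\le i<j\le M. \tag{4}$$

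It satisfies $EY\le C_\epsilon\ln(2q)$, and $\Pr(Y>t\mid\mathbf e_h)\le C_\epsilon/t$ for all $t>0$ and $1\le h\le M$.

*Proof:* See Appendix A.

## III. The Two-Data-Record Case

With two records, no choice of $K$ removes the dependence on the number of models.

**Proposition 1:** Let $M\le2$ and $q\ge4$. If an estimator has constants $(K,A)$ on $\mathcal W(\sigma)$, then $A\ge c\ln q$, whatever the value of $K$.

*Proof:* See Appendix B.

The logarithm is the correct order for $M=2$. Let $\hat m_2$ minimize

$$J(l)=5D_l+\max_{k\ge l}\left\{\|(\mathbf P_k-\mathbf P_l)\bar{\mathbf y}\|^2-4D_k\right\}.$$

**Proposition 2:** For $M=2$, the rule $\hat m_2$ has constants $(C,\,C\ln(2q))$ on $\mathcal B(\sigma)$.

*Proof:* Scale to $\sigma=1$, write $\hat m=\hat m_2$, and let $r$ minimize $\mathcal L_k$. From (4) with $\epsilon=1/4$,

$$V_k/4-Y\le D_k\le V_k,\qquad \mathcal L_r\ge B_r+V_r/8-Y/2 .$$

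For $k\ge r$ we have $\|(\mathbf P_k-\mathbf P_r)\bar{\mathbf y}\|^2\le2B_r+V_k$. Therefore

$$D_{\hat m}\le J(\hat m)\le J(r)\le5V_r+2B_r+4Y,$$

and $V_{\hat m}\le C(B_r+V_r+Y)$. If $\hat m\ge r$, then $B_{\hat m}\le B_r$. Otherwise

$$B_{\hat m}-B_r\le2\|(\mathbf P_r-\mathbf P_{\hat m})\bar{\mathbf y}\|^2+V_r\le2J(r)+9V_r .$$

In both cases $\mathcal L_{\hat m}\le B_{\hat m}+V_{\hat m}\le C(\mathcal L_r+Y)$. Take expectations. ◇

## IV. The Three-Data-Record Case

A third record removes the logarithm, but only at the price of a factor of 9.

**Proposition 3:** Let $M=3$ and $K<9$. There are $c_K>0$ and $q_K$ such that, for $q\ge q_K$, every estimator with constants $(K,A)$ on $\mathcal W(\sigma)$ has $A\ge c_K\ln q$.

*Proof:* See Appendix B.

To approach this bound, fix $0<\delta\le1/100$. For $l\le k$, let $g_1\le g_2\le g_3$ be the three numbers $\mathbf y_i^T(\mathbf P_k-\mathbf P_l)\mathbf y_j$, $i<j$, in increasing order. Define

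$$\Psi(l,k)=\min\{g_1-g_2+g_3,\;g_2/\delta\}.$$

The first entry estimates the signal energy in the band even if one noise vector is aligned with the signal. The second rejects a band in which only two records agree. Let $\hat m_3$ minimize

$$J(l)=\tfrac12D_l+\max_{k\ge l}\left\{\Psi(l,k)-\tfrac14D_k\right\}. \tag{5}$$

**Proposition 4:** For $M=3$, the rule $\hat m_3$ has constants $(9+C\delta,\,C_\delta)$ on $\mathcal B(\sigma)$.

*Proof:* See Appendix C.

## V. The General-Data-Record Case

For $M\ge4$, divide the records into four groups whose sizes $M_i$ differ by at most one. Let $\mathbf x_i$ be the group averages and $w_i=M_i/M$. Then $w_i\ge1/7$ and $\bar{\mathbf y}=\sum_iw_i\mathbf x_i$. The difference of two losses is

$$\mathcal L_k-\mathcal L_l=\bar{\mathbf y}^T(\mathbf P_k-\mathbf P_l)\bar{\mathbf y}-2\sum_{i=1}^4w_i\,\mathbf x_i^T(\mathbf P_k-\mathbf P_l)\mathbf s .$$

In the $i$th term we substitute each of the other three groups for $\mathbf s$ and take the median:

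$$\Gamma(k,l)=\bar{\mathbf y}^T(\mathbf P_k-\mathbf P_l)\bar{\mathbf y}-2\sum_{i=1}^4w_i\operatorname*{med}_{j\ne i}\,\mathbf x_i^T(\mathbf P_k-\mathbf P_l)\mathbf x_j .$$

The resulting rule has no adjustable parameter:

$$\hat m_{\rm med}=\arg\min_k\max_l\Gamma(k,l).$$

**Proposition 5:** For $M\ge4$, every signal, and every noise in $\mathcal B(\sigma)$,

$$E\mathcal L_{\hat m_{\rm med}}\le\Omega+C\left(\frac{\sigma^2}{M}\right)^{1/8}\Omega^{7/8}+C\frac{\sigma^2}{M}. \tag{6}$$

Moreover, $K_M=1$.

*Proof:* Scale so that $7\sigma^2/M=1$. The four group averages then have noise in $\mathcal B(1)$, and we apply Lemma 1 and its notation to them. For $l\le k$,

$$\Gamma(k,l)-(\mathcal L_k-\mathcal L_l)=-2\sum_iw_i\operatorname*{med}_{j\ne i}\{c_{0j}(l,k)+c_{ij}(l,k)\}.$$

The exceptional pair in (2) affects at most one of the three entries of each median. Hence

$$|\Gamma(k,l)-(\mathcal L_k-\mathcal L_l)|\le8(B_l+V_k)^{7/8}+4Z. \tag{7}$$

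From (4) with $\epsilon=1/98$,

$$\mathcal L_k\ge B_k+V_k/49-(\epsilon V_k+Y)=B_k+V_k/98-Y,$$

so $B_l+V_k\le98(\mathcal L_l+\mathcal L_k+Y)$.

Let $r$ minimize $\mathcal L_k$, and put $u_k=\mathcal L_k-\mathcal L_r\ge0$. Note that $\Gamma$ is antisymmetric. Then (7), the subadditivity of $x^{7/8}$, and Young's inequality give, for all $k$,

$$|\Gamma(k,r)-u_k|\le u_k/2+W,\qquad W=C\left(\mathcal L_r^{7/8}+Y^{7/8}+Z\right).$$

For $\hat m=\hat m_{\rm med}$ it follows that

$$u_{\hat m}/2-W\le\Gamma(\hat m,r)\le\max_l\Gamma(r,l)\le W .$$

Thus $u_{\hat m}\le4W$. The tail bound on $Y$ gives $EY^{7/8}\le C$, and Jensen's inequality gives $E\mathcal L_r^{7/8}\le\Omega^{7/8}$. This proves (6), and Young's inequality yields $K_M\le1$.

Conversely, take Gaussian noise and signals in the largest model. The minimax risk is then $q\sigma^2/M$, while $\Omega\le q\sigma^2/M$. Letting $q\to\infty$ in (1) shows that $K_M\ge1$. ◇

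## VI. Relation to Other Selection Rules

Write $\mathbf y^{(n)}=\mathbf y_1+\dots+\mathbf y_n$. The AIC, the MDL, and the symmetric and sequential rules of [1] each minimize a data term plus $\lambda k$, where $\lambda$ does not depend on the data. Table I lists the data terms. There $L$ is the number of estimation records, $1\le L<M$.

**TABLE I.** Data terms and worst-case risks at $\mathbf s=\mathbf 0$

| Rule | Data term | Lower bound on the risk |
|---|---|---|
| AIC, MDL | $-\Vert\mathbf P_k\mathbf y^{(M)}\Vert^2$ | $q\sigma^2/(2M)$ |
| Symmetric | $-\sum_{i\ne j}\mathbf y_i^T\mathbf P_k\mathbf y_j$ | $q\sigma^2/(4M)$ |
| Sequential | $-\Vert\mathbf P_k\mathbf y^{(M)}\Vert^2+\frac ML\Vert\mathbf P_k\mathbf y^{(L)}\Vert^2$ | $(M-L)q\sigma^2/(2M^2)$ |

**Proposition 6:** Let $M\ge2$ and $\mathbf s=\mathbf 0$, so that $\Omega=0$. For any fixed $\lambda$, the supremum of $E\mathcal L_{\hat m}$ over $\mathcal W(\sigma)$ is at least the value in Table I.

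*Proof:* Let $\sigma=1$ and $\mathbf e_j=a_j\mathbf z_j$, where the $\mathbf z_j$ are standard Gaussian and all variables are independent. Let $a_j^2=(1+\theta)/(2\theta)$ with probability $\theta$, and $a_j^2=1/2$ otherwise. This noise is white and stationary.

Condition on record $j$ being the only one with the large scale, and let $\theta\to0$. If the selected order converges almost surely to $k_\infty$, Fatou's lemma shows that this event contributes at least $E\|\mathbf P_{k_\infty}\mathbf z_j\|^2/(2M^2)$ in the limit.

For the AIC and the MDL, $k_\infty=q$. The same holds for the sequential rule when $j>L$. For the symmetric rule, $k_\infty$ is the almost surely unique maximizer of $\mathbf z_j^T\mathbf P_k\mathbf h$, where $\mathbf h=\sum_{i\ne j}\mathbf z_i$. Use an orthonormal basis adapted to the models, reverse its first $q$ coordinates, and change the sign of $\mathbf h$. This preserves the distribution and exchanges $\|\mathbf P_{k_\infty}\mathbf z_j\|^2$ with $\|(\mathbf P_q-\mathbf P_{k_\infty})\mathbf z_j\|^2$. Each therefore has mean $q/2$. Summing over $j$ completes the proof. ◇

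## VII. Conclusion

In white noise of unknown distribution, four records are necessary and sufficient to approach the oracle risk uniformly in the number of nested models. Three records lose a factor of 9, and two incur an additive loss of order $\sigma^2\ln q$. The crosscorrelations used in [1] lead to a rule with the best leading constant once they are combined by medians rather than summed.

The lower bounds use noise with dependent samples, and they make no claim about records with independent samples. The upper bounds remain true when $\Omega$ is replaced by the larger quantity $\min_kE\mathcal L_k$. So do the lower bounds on $\mathcal B(\sigma)$, since their proofs bound $\Omega$ by the risk of one fixed order. For that benchmark on $\mathcal W(\sigma)$, we have not determined the constants for $M\le3$. The exponent $7/8$ in (6) has not been optimized.

## Appendix A

*Proof of Lemma 1:* For $t>0$, define the intervals of integers

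$$I_0(t)=\{k:B_k\le t\},\qquad I_j(t)=\{k:\|\mathbf P_k\mathbf e_j\|^2\le t\},\quad j\ge1 .$$

For $0<\epsilon\le1$, let $F_{ij}(t,\epsilon)$ be the event that $|c_{ij}(l,k)|>\epsilon t$ for some $l\le k$ in $I_i(t)\cap I_j(t)$. It depends only on $\mathbf e_i$ and $\mathbf e_j$. We claim that for $j\ge1$ and $i\ne j$,

$$\Pr(F_{ij}(t,\epsilon)\mid\mathbf e_i)\le p:=\frac{68}{\epsilon^4t}. \tag{A-1}$$

Fix $\mathbf e_i$. We may assume that $I_i(t)$ is nonempty, with first element $a$. On this interval, $f(k)=\|(\mathbf P_k-\mathbf P_a)\mathbf e_i\|^2$ is nondecreasing and at most $t$. Let $n=\lceil16/\epsilon^2\rceil$. For each $h=0,\dots,n$, mark the first $k\in I_i(t)$ with $f(k)\ge ht/n$, if there is one.

For $k\in I_i(t)$, let $k'$ be the last marked point not exceeding $k$. Then $f(k)-f(k')\le t/n$. If also $k\in I_j(t)$, the Cauchy–Schwarz inequality gives $|c_{ij}(k',k)|\le t/\sqrt n\le\epsilon t/4$.

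Let $X$ be the sum of $|c_{ij}|$ over the at most $n$ bands between consecutive marked points. By the preceding bound, $F_{ij}$ implies $X>\epsilon t/2$. The bands are orthogonal and $\mathbf e_j$ has covariance at most $\mathbf I$, so $E(X^2\mid\mathbf e_i)\le nt$. Markov's inequality and $n\le17/\epsilon^2$ prove (A-1).

For any two distinct pairs from $\{0,\dots,M\}$, some index $j\ge1$ belongs to exactly one of them. Conditioning on all noise vectors except $\mathbf e_j$ shows that both events occur with probability at most $p^2$.

(a) Consider dyadic values $t=1,2,4,\dots$ with $\epsilon=t^{-1/8}$, so that $p^2=68^2/t$. Let $T$ be the smallest dyadic number such that, at each dyadic $t\ge T$, at most one of the events $F_{ij}(t,t^{-1/8})$ occurs. Summing over scales gives $\Pr(T>t)\le C/t$. Hence $Z=T^{7/8}$ has $EZ\le C$.

Given $l\le k$, take the smallest dyadic $t\ge\max(B_l+V_k,T)$. Both $l$ and $k$ lie in every $I_i(t)$. All pairs but at most one therefore satisfy

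$$|c_{ij}(l,k)|\le t^{7/8}\le2(B_l+V_k)^{7/8}+Z .$$

This is (2). For (3), use the smallest dyadic $t\ge\max(V_k,T)$ and only the indices $i,j\ge1$.

(b) Let $Y$ be the smallest dyadic number such that no $F_{ij}(t,\epsilon/2)$ with $i,j\ge1$ occurs at any dyadic $t\ge Y$. Taking the smallest dyadic $t\ge\max(V_k,Y)$ gives (4). The conditional tail bound follows by summing (A-1) over scales, since $F_{ij}$ is symmetric in $i,j$ and is independent of $\mathbf e_h$ when $h\notin\{i,j\}$.

Finally, $F_{ij}(t,\epsilon/2)$ requires $\|\mathbf P_q\mathbf e_i\|^2>\epsilon^2t/4$, which has probability at most $4q/(\epsilon^2t)$. Together with (A-1), this gives $\Pr(Y>t)\le C_\epsilon\min(1/t,\,q/t^2)$. Integration yields $EY\le C_\epsilon\ln(2q)$. ◇

## Appendix B

*Preliminary Reductions:* An estimator with constants $(K,A)$ on $\mathcal W(\sigma)$ also satisfies (1) for i.i.d. centered noise with any covariance $\boldsymbol\Sigma\preceq\sigma^2\mathbf I$. To see this, replace each noise vector, independently with probability $\theta$, by a centered Gaussian vector of covariance $(\sigma^2\mathbf I-(1-\theta)\boldsymbol\Sigma)/\theta$. The new noise is in $\mathcal W(\sigma)$. The new risk is at least $(1-\theta)^M$ times the old one. The new oracle risk is at most $\Omega+M\theta\|\mathbf s\|^2$, because $\mathcal L_0=\|\mathbf s\|^2$. Now let $\theta\to0$.

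By rescaling, we may choose $\sigma$ freely. By averaging over permutations of the records and using convexity, we may take $\hat{\mathbf s}$ to be symmetric. All vectors constructed below lie in the largest model, and we use coordinates in which $\mathbf P_k$ retains the first $k$ entries.

Let $\mathbf b,\mathbf b',\mathbf b''$ be independent and uniform on $\{\pm1\}^q$. For $m<n$, let $\Pi_{m,n}$ denote the experiment

$$\mathbf y_1=\mathbf P_n\mathbf b+(\mathbf P_q-\mathbf P_n)\mathbf b',\qquad \mathbf y_2=\mathbf P_n\mathbf b+(\mathbf P_q-\mathbf P_n)\mathbf b'',\qquad \mathbf y_3=\mathbf P_m\mathbf b,$$

with $\mathbf y_3$ omitted when $M=2$. For $0<\delta\le1/4$, put

$$\alpha(m,\nu)=\Pi_{m,\,m+4^\nu}\left(\|\hat{\mathbf s}-\mathbf P_m\mathbf b\|>\delta2^\nu\right).$$

This is the probability that the estimator does not discard the band shared by the first two records.

**Lemma 2:** Let $M\in\{2,3\}$. There is a value $\sigma=\sigma_\delta\ge1$ such that every estimator with constants $(K,A)$ on $\mathcal W(\sigma)$ satisfies

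$$\sum_{\nu=1}^S\alpha(m,\nu)\le\delta S+\frac{16A\sigma^2}{\delta^2}\qquad\text{whenever }0\le m\le q-4^S. \tag{B-1}$$

*Proof:* Divide the coordinates in $(m,m+4^S]$ into $S$ bands. The first is $(m,m+4]$, and the $\nu$th is $(m+4^{\nu-1},m+4^\nu]$ for $\nu\ge2$. For band $\nu$, draw a matrix $\mathbf G_\nu$ of independent random signs. It has one column for each coordinate of the band and one row for each word in $\{\pm1\}^{2\nu-1}$.

An $n_1\times n_2$ matrix of independent random signs has operator norm at most $C(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$ [11, Theorem 4.4.5]. Take $t=\kappa2^\nu$, with $\kappa$ so large that $\sum_{\nu\ge1}2e^{-\kappa^24^\nu}\le\delta$. For a suitable $\sigma=\sigma_\delta\ge1$, the event

$$\mathcal G=\{\|\mathbf G_\nu\|\le\sigma2^\nu\text{ for all }\nu\}$$

then has probability at least $1-\delta$.

Given the matrices, define a noise vector as follows. With probability $1/2$ it is zero. Otherwise call it *active*, and draw $\omega$ uniformly from $\{\pm1\}^{2S+1}$. An active vector has these entries:

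- On the first $m$ coordinates, it is zero.
- On band $\nu$, it is $\omega_{2\nu}$ times row $(\omega_1,\dots,\omega_{2\nu-1})$ of $\mathbf G_\nu$.
- Beyond the last band, it consists of fresh independent signs.

The sign $\omega_{2\nu}$ is independent of the earlier bands and of the row that it multiplies. The noise is therefore centered, and its covariance is block diagonal, with nonzero blocks $4^{-\nu}\mathbf G_\nu^T\mathbf G_\nu$ and $\mathbf I/2$. On $\mathcal G$ the covariance is at most $\sigma^2\mathbf I$.

Take the signal $\mathbf s=\mathbf P_m\mathbf b$. Then $\mathcal L_m=0$, so $\Omega=0$. Apply (1) for each fixed $\mathbf b$ and each set of matrices in $\mathcal G$, and average:

$$E\left[1_{\mathcal G}\|\hat{\mathbf s}-\mathbf P_m\mathbf b\|^2\right]\le A\sigma^2 .$$

Let $\mathcal E_\nu$ be the event that exactly the first two records are active and that their words first differ in position $2\nu+1$. These events are disjoint and are independent of $\mathbf b$ and the matrices. Their probabilities are at least $4^{-\nu}/16$.

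On $\mathcal E_\nu$, the two active noise vectors coincide on bands $1,\dots,\nu$ and use different rows on all later bands. Given $\mathcal E_\nu$, and averaging over the matrices, the records and $\mathbf P_m\mathbf b$ thus have exactly the same distribution as in $\Pi_{m,m+4^\nu}$. Consequently

$$A\sigma^2\ge\sum_{\nu=1}^S\frac{4^{-\nu}}{16}\,\delta^24^\nu\,\big(\alpha(m,\nu)-\delta\big)_+,$$

which implies (B-1). ◇

*Proof of Proposition 1:* An estimator may ignore a record, so it is enough to treat $M=2$. Indeed, the proof uses (1) only for examples in which $\Omega=0$ with either one or two records. Set $\delta=1/4$ and $S=\lfloor\log_4q\rfloor$.

For $n=4^\nu$ with $\nu\le S$, take $\mathbf s=\mathbf P_n\mathbf b$. Let the noise be zero on the first $n$ coordinates and consist of independent signs on the others. Then $\Omega=0$, and averaging over $\mathbf b$ gives the experiment $\Pi_{0,n}$. Since $\|\mathbf s\|=2^\nu$,

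$$\tfrac9{16}\,4^\nu\,(1-\alpha(0,\nu))\le A\sigma^2 .$$

Hence $\sum_\nu\alpha(0,\nu)\ge S-A\sigma^2$. Comparison with (B-1) gives $3S/4\le257A\sigma^2$, where $\sigma=\sigma_{1/4}$ is an absolute constant. ◇

*Proof of Proposition 3:* Choose $\delta\le1/4$ with $9(1-2\delta)^5>K$, and take $\sigma=\sigma_\delta$. Let $q\ge12$, $S=\lfloor\log_4(q/3)\rfloor$, and $w=4^S$. We have

$$\sum_{n=w}^{q-w}\sum_{\nu=1}^S\alpha(n-4^\nu,\nu)\le\sum_{m=0}^{q-w}\sum_{\nu=1}^S\alpha(m,\nu).$$

Since $q-w+1\le2(q-2w+1)$, Lemma 2 provides an $n\in[w,q-w]$ with

$$\sum_{\nu=1}^S\alpha(n-4^\nu,\nu)\le2\delta S+32A\sigma^2/\delta^2. \tag{B-2}$$

Take $\mathbf s=\mathbf P_n\mathbf b$, and put

$$\mathbf u_\nu=(\mathbf P_n-\mathbf P_{n-4^\nu})\mathbf b,\qquad \mathbf v=\sum_{\nu=1}^S4^{-\nu}\mathbf u_\nu .$$

Then $\|\mathbf u_\nu\|=2^\nu$ and $\|\mathbf v\|\le1$. Independently, let each noise vector be

- $-\mathbf u_\nu$ with probability $\delta4^{-\nu}$, for $\nu=1,\dots,S$;
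- $\mathbf v$ with probability $\delta$;
- otherwise, zero on the first $n$ coordinates and independent signs on the rest.

The last case has probability at least $1-2\delta$. The noise is centered. The Gram matrix of the vectors $2^{-\nu}\mathbf u_\nu$ has entries $2^{-|\nu-\nu'|}$, so its norm is at most 3. The covariance on the first $n$ coordinates thus has norm at most $4\delta\le1$ and trace at most $\delta(S+1)$. The full covariance is block diagonal and at most $\mathbf I$, and

$$\Omega\le E\mathcal L_n\le\delta(S+1)/3 .$$

Suppose that the third noise vector is $-\mathbf u_\nu$ and the other two are of the last kind. After averaging over $\mathbf b$, this is the experiment $\Pi_{n-4^\nu,n}$. With conditional probability at least $1-\alpha(n-4^\nu,\nu)$, we then have $\|\hat{\mathbf s}-\mathbf s\|\ge(1-\delta)2^\nu$. By symmetry, any of the three records can play the role of the third. Summing over these $3S$ disjoint events, (1) gives

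$$3\delta(1-2\delta)^4\sum_{\nu=1}^S\big(1-\alpha(n-4^\nu,\nu)\big)\le K\delta(S+1)/3+A\sigma^2 .$$

Substituting (B-2) and multiplying by $3/\delta$, we obtain

$$\left(9(1-2\delta)^5-K\right)S\le K+289A\sigma^2/\delta^2 .$$

The coefficient of $S$ is positive, and $\delta$ and $\sigma$ depend only on $K$. The proposition follows. ◇

## Appendix C

*Proof of Proposition 4:* Scale to $\sigma=1$, write $\hat m=\hat m_3$, and apply Lemma 1 with $\epsilon=\delta^2$. Since $2x^{7/8}\le\epsilon x+C_\delta$, we may add a constant to $Z$ so that the right sides of (2) and (3) become $\epsilon(B_l+V_k)+Z$ and $\epsilon V_k+Z$. Then $EZ\le C_\delta$.

We have $D_k=V_k-\sum_{1\le i<j\le3}c_{ij}(0,k)$. Each term of the sum is at most $V_k/2$ in absolute value, and two of them obey (3). Thus

$$V_k/3-2Z\le D_k\le3V_k/2,\qquad \mathcal L_k\le B_k+V_k/3, \tag{C-1}$$

where the upper bounds are elementary. For $l\le k$, put $\beta=B_l-B_k$. The numbers sorted into $g_1,g_2,g_3$ are

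$$\beta+c_{0i}+c_{0j}+c_{ij},\qquad\text{where}\quad |c_{0i}+c_{0j}|\le\sqrt{2\beta V_k}. \tag{C-2}$$

Finally, for every $r$, (5) implies

$$D_{\hat m}\le4J(r),\qquad\text{and}\qquad \Psi(\hat m,r)\le J(r)+\tfrac14D_r-\tfrac12D_{\hat m}\quad\text{if }\hat m<r. \tag{C-3}$$

We prove two bounds on the loss. The first has an integrable remainder, and the second has the right leading constant.

*Step 1: A coarse bound.* Let $r$ attain $\Lambda=\min_k(B_k+V_k)$. By (3) and (C-2), two of the three numbers are at most $\beta/\epsilon+2\epsilon V_k+Z$, and hence so is $g_2$. For $k\ge r$, (C-1) now gives

$$\Psi(r,k)-\tfrac14D_k\le C_\delta(B_r+Z)+\left(2\delta-\tfrac1{12}\right)V_k\le C_\delta(B_r+Z).$$

Therefore $J(r)\le C_\delta(\Lambda+Z)$. By (C-1) and (C-3), the same bound holds for $V_{\hat m}$.

If $\hat m\ge r$, then $B_{\hat m}\le\Lambda$. If $\hat m<r$, apply (C-2) to the band $(\hat m,r]$ to get $g_1\ge(\beta-3V_r)/2$. Either $\beta\le3V_r$, or else $g_1\ge0$ and $\Psi(\hat m,r)\ge g_1$. In view of (C-3), $\beta\le C_\delta(\Lambda+Z)$ in both cases. Hence

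$$\mathcal L_{\hat m}\le C_\delta(\Lambda+Z). \tag{C-4}$$

*Step 2: A sharp bound.* For $l\le k$, put $\rho=\epsilon(B_l+V_k)+Y+Z$. By (4), all three noise crosscorrelations are at most $\rho$ in absolute value. By (2), so are two of the $c_{0i}$, say $c_{01}$ and $c_{02}$. The numbers in (C-2) are therefore within $3\rho$ of $\beta,h,h$, where

$$h=\beta+c_{03}\ge(\beta-V_k+V_l)/2 .$$

For the triple $(\beta,h,h)$, the median is $h$, and the minimum plus the maximum minus the median is $\beta$. Sorting does not increase the largest error, so

$$|g_1-g_2+g_3-\beta|\le9\rho,\qquad g_2\ge(\beta-V_k+V_l)/2-3\rho. \tag{C-5}$$

Now let $r$ minimize $\mathcal L_k$. Write $\Delta$ for any quantity of the form $C\delta(B_r+V_r)+C_\delta(Y+Z)$. By (4), $|D_k-V_k|\le3\epsilon V_k+3Y$ for all $k$. The first inequality in (C-5), together with (C-1) and $9\epsilon\le1/12$, gives

$$J(r)\le V_r/2+B_r+\Delta .$$

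If $\hat m\ge r$, then (C-3) yields $V_{\hat m}\le2V_r+4B_r+\Delta$. By (C-1),

$$\mathcal L_{\hat m}\le3B_r+V_r+\Delta. \tag{C-6}$$

If $\hat m<r$, consider the band $(\hat m,r]$. Here $\rho\le\epsilon\beta+\Delta$, and (C-3) gives

$$\Psi(\hat m,r)\le\tfrac34V_r+B_r-\tfrac12V_{\hat m}+\Delta .$$

If $\Psi=g_1-g_2+g_3$, then by (C-5) the quantity $(1-9\epsilon)\beta$ obeys the same bound. If instead $\Psi=g_2/\delta$, then $g_2\le\Delta$, and (C-5) gives $(1-6\epsilon)\beta\le V_r-V_{\hat m}+\Delta$. In both cases $\epsilon\beta\le\Delta$ and

$$\beta\le V_r+B_r-\tfrac12V_{\hat m}+\Delta .$$

Since $\mathcal L_{\hat m}\le B_r+\beta+V_{\hat m}/3$, inequality (C-6) holds again.

On the other hand, (4) implies

$$9\mathcal L_r\ge9B_r+(1-6\epsilon)V_r-6Y. \tag{C-7}$$

Combining (C-6) and (C-7), we find

$$\mathcal L_{\hat m}\le(9+C\delta)\mathcal L_r+C_\delta(Y+Z). \tag{C-8}$$

*Step 3: Taking expectations.* From (C-4) and (C-8),

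$$\mathcal L_{\hat m}\le(9+C\delta)\mathcal L_r+C_\delta Z+C_\delta\min(Y,\Lambda). \tag{C-9}$$

We claim that for all $t>0$,

$$\Pr(Y>t,\ \Lambda>t)\le\frac{C_\delta}{t}\Pr(\Lambda>t/6). \tag{C-10}$$

If $B_q>t/2$, the last probability equals one, and the claim follows from Lemma 1(b). Otherwise let $k$ be the first index with $B_k\le t/2$, which is not random. The event $\Lambda>t$ implies one of the three events

$$\mathcal A_j=\{\|\mathbf P_k\mathbf e_j\|^2>t/6\}.$$

Each $\mathcal A_j$ in turn implies $\Lambda>t/6$, because $B_l>t/2$ for $l<k$ and $V_l>t/6$ for $l\ge k$. Since $\mathcal A_j$ depends only on $\mathbf e_j$, Lemma 1(b) gives $\Pr(Y>t,\mathcal A_j)\le(C_\delta/t)\Pr(\mathcal A_j)$. Summing over $j$ proves (C-10).

By (C-7), $\Lambda\le10\mathcal L_r+7Y$. Markov's inequality and the tail bound on $Y$ give $\Pr(\Lambda>t/6)\le C_\delta(1+\Omega)/t$. Therefore

$$E\min(Y,\Lambda)\le1+C_\delta\int_1^\infty\min\left(\frac1t,\frac{1+\Omega}{t^2}\right)dt\le C_\delta\ln(2+\Omega).$$

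Any fixed multiple of $\ln(2+\Omega)$ is at most $\delta\Omega$ plus a constant. Taking expectations in (C-9) gives $E\mathcal L_{\hat m}\le(9+C\delta)\Omega+C_\delta$. ◇
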